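# PATHWISE COORDINATE OPTIMIZATION UNDER ARBITRARY DELAYS: ALGORITHM AND THEORY

Claude

*Autonomous unpublished manuscript*

Coordinate optimization is easy to parallelize if processors never wait for one another, but each update then uses an outdated and inconsistent copy of the iterate. Since Chazan and Miranker (1969), convergence under arbitrary delays has been tied to diagonal dominance. For $s$-sparse Gaussian regression in dimension $d$, this requires order $s^2$ samples even when the support is known. We show that this cost comes from schedules that depend on the data. For every fixed schedule with in-order reads, with any delays and up to $d$ processors, undamped pathwise coordinate optimization converges linearly and attains the oracle rates. It needs order $s\log d$ samples, up to logarithms of the number of updates per coordinate. For the $\ell_1$ regularizer we obtain the sharp threshold $2s\log d$, the same as in a sequential run. Each bit that the scheduler knows about the data costs about one further sample, and this is tight up to order $s^2$ bits. The method extends to deterministic problems: after a random assignment of coordinates to processors, the Chazan–Miranker condition $\rho(|E|)<1$ can be replaced by $\|E\|_2\le 1/\mathrm{polylog}$, for every iteration matrix $E$ with zero diagonal and all coordinatewise 1-Lipschitz nonlinearities.

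## 1. Introduction

Consider the linear model $y=X\theta^*+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has columns of norm $\sqrt n$ and $\theta^*$ has support $\mathcal S$ of size $s\ge1$. A sparse estimator is obtained from

$$\mathcal F_\lambda(\theta)=\frac1{2n}\|y-X\theta\|_2^2+\mathcal R_\lambda(\theta),$$

where $\mathcal R_\lambda$ is the MCP regularizer with concavity parameter $\gamma\in(1,\infty]$ (Zhang, 2010). The choice $\gamma=\infty$ gives the Lasso. Exact minimization over one coordinate applies the map

$$\mathcal T_\lambda(z)=\operatorname{sign}(z)\min\{|z|,\,L(|z|-\lambda)_+\},\qquad L=\frac{1}{1-1/\gamma}.$$

This map is $L$-Lipschitz in each of $z$ and $\lambda$. It moves $z$ by at most $\lambda$, and it leaves $z$ unchanged when $|z|\ge\gamma\lambda$.

Zhao, Liu and Zhang (2018) proved that PICASSO, which performs such updates along a decreasing path of $\lambda$, converges linearly to an estimator with optimal statistical properties. Their analysis needs each update to decrease the objective. They left asynchronous and communication-efficient distributed versions as an open direction.

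Asynchrony destroys the descent property, and the obstacle is classical. Chazan and Miranker (1969) showed that the iteration $x\leftarrow Ex+b$ converges for all patterns of delays if and only if $\rho(|E|)<1$. Taking absolute values removes all cancellation between entries. For Gaussian least squares on the true support, the synchronous iteration converges with $O(s)$ samples, whereas this condition needs $(2/\pi)s^2$. The usual ways around it bound the delays or shrink the step size as the delays grow.

We do neither. Our results are as follows.

**(I)** For independent Gaussian predictors and any fixed schedule with in-order reads, the algorithm selects no irrelevant coordinate, converges linearly, and attains the statistical rates of PICASSO. For the Lasso and runs of moderate length, its sample threshold is exactly $2s\log d$, whatever the delays.

**(II)** Linear convergence and the oracle rates extend to a lock-free shared residual and to correlated predictors. Diagonal dominance is needed only for the population covariance.

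**(III)** If the schedule may depend on $I$ bits of the data, about $s\log d+I$ samples suffice. The term $I$ is necessary for $I\lesssim s^2$.

**(IV)** For an arbitrary deterministic $E$ with zero diagonal, one random assignment of the coordinates replaces $\rho(|E|)$ by $\|E\|_2$, up to logarithms. These two quantities can differ by a factor of order $\sqrt d$.

The proof treats the whole history of a coordinate as one object and measures it by its quadratic variation. Neither a delay nor a 1-Lipschitz map increases this norm. The norm is also nearly Euclidean, so it detects the cancellation that the maximum norm misses.

Section 2 describes the algorithm, Section 3 gives the theory for sparse regression, and Section 4 treats general iterations. Section 5 discusses earlier work. Section 6 proves the theorems, and the Appendix proves the lemmas.

**Notations:** We write $|E|$ for the entrywise absolute value, $\rho(E)$ for the spectral radius, $X_{*j}$ for the $j$-th column, and $G=X^\top X/n$. The oracle estimator $\widehat\theta^{\rm o}$ is the least squares fit on $\mathcal S$. The number of weak signals at level $\lambda$ is $s_{\rm w}(\lambda)=|\{j\in\mathcal S:|\widehat\theta^{\rm o}_j|<\gamma\lambda\}|$, with $s_{\rm w}=s$ for the Lasso. Throughout, $d\ge2$ and $\delta\in(0,1)$. Constants $C,C_0,\dots$ are absolute unless stated otherwise.

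## 2. Asynchronous Pathwise Coordinate Optimization

### 2.1. Updates and Schedules

Number the writes $t=1,2,\dots$ in the order in which they occur. Let $\theta(t)$ be the stored vector after $t$ writes, with $\theta(0)=0$. Update $t$ concerns a coordinate $j_t$ and sees the residual $r_t$ with entries

$$r_{t,i}=y_i-\sum_k X_{ik}\,\theta_k(\tau_t(i,k)),\qquad 0\le\tau_t(i,k)\le t-1 .$$

The owner of a coordinate knows its current value, so $\tau_t(i,j_t)=t-1$. The update is the ordinary undamped one:

$$\theta_{j_t}(t)=\mathcal T_{\lambda_t}(z_t),\qquad z_t=\theta_{j_t}(t-1)+\tfrac1nX_{*j_t}^\top r_t. \tag{2.1}$$

The *schedule* is the list of coordinates $j_t$ and read times $\tau_t$.

**Definition 2.1.** A schedule is *coherent* if $\tau_t\le\tau_{t'}$ entrywise whenever $t<t'$ and $j_t=j_{t'}$. It has *horizon* $T\ge2$ if each coordinate is updated fewer than $T$ times. It is *row-uniform* if $\tau_t(i,k)=\tau_t(k)$ does not depend on $i$.

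Coherence says that a processor never returns to a value older than one it has already seen. It puts no bound on the delays. When each coordinate has a single owner, it holds in two standard implementations:

- Processors keep private residuals and broadcast coefficient changes over first-in-first-out channels. Such schedules are row-uniform.
- Processors share one residual and correct its entries by atomic additions, without locks, as in Hsieh, Yu and Dhillon (2015).

Progress is measured in the usual way for asynchronous iterations.

**Definition 2.2.** An interval $(a,b]$ is an *epoch for* $B\subseteq\{1,\dots,d\}$ if every $j\in B$ has an update $t\in(a,b]$ with $\tau_t(i,k)\ge a$ for all $i$ and all $k\in B$. We omit $B$ when it contains all coordinates. An interval *contains $m$ epochs* if it contains $m$ disjoint ones.

One sequential sweep is an epoch, and so is one fully parallel step.

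### 2.2. Regularization Paths

We consider two choices of $\lambda_t$.

**(I) Residual path.** Each processor uses the residual that it sees:

$$\lambda_t=\frac{\zeta\|r_t\|_2}{n},\qquad \zeta=\sqrt{2\log(2dT/\delta)}. \tag{2.2}$$

The threshold starts large and falls as the fit improves. It needs no common clock and no knowledge of the noise level, the sparsity or the delays. Thresholds of this form appear in the scaled Lasso (Sun and Zhang, 2012) and in Donoho et al. (2012).

**(II) Prescribed path.** The writes are divided into consecutive stages $K=0,\dots,N$. Stage $K$ uses $\lambda^{(K)}=\eta^K\lambda^{(0)}$, where $\eta\in[1/2,1)$. Updates in progress may cross a stage boundary.

## 3. Computational and Statistical Theory

We begin with the assumptions on the data and on the schedule.

**Assumption 3.1.** The design $X$ is obtained by rescaling the columns of a matrix $Z$ to norm $\sqrt n$. The rows of $Z$ are independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}=1$. The noise $\varepsilon\sim N(0,\sigma^2I_n)$, $\sigma\ge0$, is independent of $Z$. The number $\alpha=\rho(|\Sigma-I|)$ satisfies $L\alpha<1$.

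For the Lasso, this is the Chazan–Miranker condition for the population problem. It asks nothing of $|G-I|$.

**Assumption 3.2.** The schedule is coherent, has horizon $T$, and is fixed before $(X,\varepsilon)$ is drawn. It may depend on $\theta^*$ and $\Sigma$ in any way.

### 3.1. Independent Predictors

**Theorem 3.3** (Main Theorem). Suppose Assumptions 3.1 and 3.2 hold with $\Sigma=I$ and a row-uniform schedule. Use the residual path, and suppose

$$q:=L\left(\zeta\sqrt{\frac sn}+C_1\log^2T\sqrt{\frac{s+\log(T/\delta)}{n}}\right)<1 .$$

With probability at least $1-2\delta$, the following hold.

(I) Every $\theta(t)$ is supported on $\mathcal S$.

(II) There is a vector $\bar\theta$, independent of the schedule, that is a coordinatewise minimizer of $\mathcal F_{\bar\lambda}$ for $\bar\lambda=\zeta\|y-X\bar\theta\|_2/n$. Whenever $(0,t]$ contains $m\ge0$ epochs for $\mathcal S$,

$$\|\theta(t)-\bar\theta\|_2\le\frac{\sqrt2\,q^m}{1-q}\|\bar\theta\|_2 .$$

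(III) With $\lambda^{\rm o}=\zeta\|y-X\widehat\theta^{\rm o}\|_2/n$,

$$\|\bar\theta-\widehat\theta^{\rm o}\|_2\le\frac{\lambda^{\rm o}\sqrt{s_{\rm w}(\lambda^{\rm o})}}{1-q}.$$

Neither the delays nor the number of processors enters $q$. Only epochs for $\mathcal S$ count, so a slow or crashed processor that holds irrelevant coordinates has no effect. In the distributed implementation, irrelevant coordinates never send a message.

We have $\lambda^{\rm o}\le\zeta\|\varepsilon\|_2/n$. The oracle estimator has $\ell_2$ error $\mathcal O_P(\sigma\sqrt{s/n})$ and $\ell_\infty$ error $\mathcal O_P(\sigma\sqrt{\log(2s)/n})$. Hence, when $q$ stays away from one and $T/\delta$ is polynomial in $d$, part (III) gives

$$\|\bar\theta-\theta^*\|_2=\mathcal O_P\Big(\sigma\sqrt{s/n}+\sigma\sqrt{s_{\rm w}\log d/n}\Big).$$

It also gives $\bar\theta=\widehat\theta^{\rm o}$ with high probability when all signals exceed a large multiple of $\gamma\sigma\sqrt{\log d/n}$. These are the guarantees that Zhao, Liu and Zhang (2018) obtain sequentially.

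The leading constant in $q$ is sharp for the Lasso.

**Corollary 3.4** (Sharp Threshold). In the setting of Theorem 3.3, let $\gamma=\infty$, $\sigma=0$, $n,d\to\infty$, $\delta=1/\log d$ and $\log T=o(\log^{1/5}d)$. Fix $\epsilon\in(0,1)$. With probability tending to one:

(I) If $n\ge(2+\epsilon)s\log d$, then $\bar\theta=\theta^*$ and $q\le(1+\epsilon/2)^{-1/2}+o(1)$.

(II) If $n\le(2-\epsilon)s\log d$, $\log s=o(\log d)$ and $\theta^*_j=1$ on $\mathcal S$, then the iterates stay at zero under every schedule, including the sequential one.

The value $2s\log d$ is also the threshold for support recovery by the exact Lasso solution (Wainwright, 2009). To first order, asynchrony costs no samples.

### 3.2. Correlated Predictors and Informed Schedules

We next allow correlations and a shared residual. We also let the scheduler inspect the data and then choose from a family $\mathfrak S$, so that it can use $\log_2|\mathfrak S|$ bits of information.

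**Theorem 3.5.** Suppose Assumption 3.1 holds, and let $q=(1+L\alpha)/2$. There are constants $C_2$ and $m_0$, depending only on $L$ and $\alpha$, with the following property. Let $\mathfrak S$ be a finite family of schedules satisfying Assumption 3.2, and suppose

$$n\ge C_2\log^4T\,\big(s\log d+\log(T|\mathfrak S|/\delta)\big). \tag{3.1}$$

Use a prescribed path with $\lambda^{(0)}\ge\|X^\top y\|_\infty/n$ and $\lambda^{(N)}>2\sigma\sqrt{2\log(2d/\delta)/n}$, in which every stage before the last contains $m_0$ epochs. With probability at least $1-2\delta$, the following hold for all schedules in $\mathfrak S$ simultaneously.

(I) Every iterate has at most $C_2s$ nonzero entries.

(II) If $t$ lies in stage $K$, and the part of this stage up to $t$ contains $m\ge0$ epochs, then

$$\|\theta(t)-\widehat\theta^{\rm o}\|_2\le C_2\lambda^{(K)}\Big(\sqrt{s_{\rm w}(\lambda^{(K)})}+q^m\sqrt s\Big).$$

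Thus a constant number of epochs per stage tracks the entire path. When all signals are strong, the last stage converges linearly to the oracle estimator.

### 3.3. Lower Bound

The term $\log|\mathfrak S|$ in (3.1) cannot be removed. Fix $J\subseteq\mathcal S$ of size $s_0$. For a symmetric array $d_{jk}\in\{1,2\}$, consider the following schedule, started from any state. In round $u\ge1$, each $j\in J$ is updated once and reads each $k\in J\setminus\{j\}$ as it was after round $\max(u-d_{jk},0)$. The other coordinates are idle.

These coherent schedules form a family $\mathfrak S_J$ with $\log|\mathfrak S_J|\le s_0^2$. Let $\Delta^u$ be the change of the iterate during round $u$.

**Theorem 3.18** below is stated for independent predictors, where the population problem presents no difficulty.

**Theorem 3.18** (Lower Bound). Suppose Assumption 3.1 holds with $\Sigma=I$. Let $s_0\to\infty$ and fix $\epsilon\in(0,1)$. With probability tending to one:

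(I) If $n\le(1-\epsilon)\frac2\pi s_0^2$, then from every starting state some schedule in $\mathfrak S_J$ gives

$$\|\Delta^{2v+1}\|_1+\|\Delta^{2v+2}\|_1\ge(1+\epsilon/4)^v\|\Delta^1\|_1$$

for as long as all updates satisfy $|z_t|\ge\gamma\lambda_t$. If instead $n\ge(1+\epsilon)\frac2\pi s_0^2$, all row sums of $|G_{JJ}-I|$ are below one, so such updates contract in the maximum norm.

(II) Let $\sigma=0$, $\theta^*_j=1$ on $\mathcal S$, and $Cs\log d\le n\le s_0^2/C$. Use the path $\lambda^{(0)}=1.2$, $\lambda^{(1)}=0.6$. Then $\lambda^{(0)}\ge\|X^\top y\|_\infty/n$, and some schedule in $\mathfrak S_J$, run in stage 1, gives $|\Delta_j^u|\ge0.3\cdot2^{u-1}$ for all $j\in J$ and $u\ge1$.

With $J=\mathcal S$ and strong signals, part (I) says that an informed scheduler can make the oracle estimator unstable below $(2/\pi)s^2$ samples. In part (II), the conclusion of Theorem 3.5 fails after $O(\log s)$ rounds. Hence the dependence of (3.1) on $\log|\mathfrak S|$ is optimal, up to the factor $\log^4T$, throughout the range $s\log d\lesssim\log|\mathfrak S|\lesssim s^2$.

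## 4. Extension to General Fixed Point Iterations

So far the randomness has come from the design. The algorithm can supply it instead. Let $E\in\mathbb R^{d\times d}$ be any matrix with zero diagonal, and let $\phi_1,\dots,\phi_d$ be 1-Lipschitz functions. Consider the updates

$$\theta_{j_t}(t)=\phi_{j_t}\Big(\sum_kE_{j_tk}\,\theta_k(\tau_t(k))\Big). \tag{4.1}$$

They include chaotic relaxation for linear systems, projected relaxation for box-constrained quadratic programs, and mean field iterations.

**Theorem 4.1.** Fix a coherent row-uniform schedule with horizon $T$, and relabel its coordinates by a uniformly random permutation. Suppose

$$q:=C_3\log^2T\sqrt{\log(dT/\delta)}\;\|E\|_2<1 .$$

With probability at least $1-\delta$, the following holds for all choices of the $\phi_j$ and all starting points. The iteration has a unique fixed point $\bar\theta$, and whenever $(0,t]$ contains $m$ epochs,

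$$\|\theta(t)-\bar\theta\|_2\le\frac{\sqrt2\,q^m}{1-q}\|\theta(0)-\bar\theta\|_2 .$$

For symmetric $E$, the fully parallel linear iteration already requires $\|E\|_2<1$. The condition is therefore optimal up to logarithms.

As an example, take $E=L(I-G_{\mathcal A\mathcal A})$ and $\phi_j(u)=\mathcal T_\lambda(X_{*j}^\top y/n+u/L)$. Then the inner loop of PICASSO can run without synchronization on any fixed design whose active columns are sufficiently close to orthogonal in the spectral norm.

## 5. Discussions and Future Work

The theory of arbitrary delays is due to Chazan and Miranker (1969) and Baudet (1978); see also Bertsekas and Tsitsiklis (1989). It requires contraction in a weighted maximum norm. Its counterexamples choose the delays from the signs of $E$, and Theorem 3.18 adapts that construction. Strikwerda (2002) studies linear iterations whose delays follow a stochastic model. Our schedules need not follow any model.

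A second line of work draws a fresh random coordinate at each step and bounds the delays (Avron, Druinsky and Gupta, 2015; Liu and Wright, 2015; Cheung, Cole and Tao, 2021). The last paper permits an overlap of order $\sqrt d$ times a ratio of Lipschitz constants. For an isotropic Gaussian design with $d\gg n$, this is about $\sqrt n$ updates. Peng et al. (2016) allow unbounded random delays, with a step size that decreases with the expected delay. These results cover general convex problems, which ours do not. Ours cover full steps, arbitrary delays, $d$ processors and a nonconvex regularizer, and they include statistical guarantees.

Bradley et al. (2011) analyze order $d/\|G\|_2\le n$ simultaneous Lasso updates. Their implementation is pathwise and asynchronous, while their analysis is synchronous.

Several tools are borrowed:

- The dyadic bound for quadratic variation is a Rademacher–Menshov argument; see Lewko and Lewko (2012).
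- Comparing trace moments with those of a simpler matrix follows Bandeira and van Handel (2016).
- The decoupling step in Appendix A.4 follows Bourgain and Tzafriri (1987).
- Excluding irrelevant coordinates through a process restricted to $\mathcal S$ follows Tropp and Gilbert (2007).

To our knowledge, the use of quadratic variation as a contraction norm for delayed iterations is new.

We do not treat out-of-order reads or general loss functions. Timing that depends on the data is covered only through the size of $\mathfrak S$. We also do not know the optimal dependence on $T$.

## 6. Proof of Main Results

For a finite real sequence $v$, define

$$\|v\|_V^2=\max_{i_1<\dots<i_r}\Big\{v_{i_1}^2+\sum_{l=2}^r(v_{i_l}-v_{i_{l-1}})^2\Big\}.$$

This is a norm, and the following properties are immediate.

- **(V1)** $\max_i|v_i|\le\|v\|_V$.
- **(V2)** $\|v\circ\nu\|_V\le\|v\|_V$ for every nondecreasing map $\nu$. Repeating entries leaves the norm unchanged.
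- **(V3)** If $\phi$ is $L$-Lipschitz in each argument, then $\|\phi(v,w)\|_V\le|\phi(0,0)|+L\|v\|_V+L\|w\|_V$.
- **(V4)** Prepending zeros leaves the norm unchanged. Appending zeros multiplies it by at most $\sqrt2$.

Fix a reference vector $\bar\theta$. For times $a\le b$, a set of updates $U$, and numbers $(x_t)_{t\in U}$, put

$$\mathcal N(a,b)^2=\sum_j\big\|(\theta_j(t)-\bar\theta_j)_{a\le t\le b}\big\|_V^2,\qquad [x]_U^2=\sum_j\big\|(x_t)_{t\in U,\,j_t=j}\big\|_V^2 .$$

Let $e_t=\theta_{j_t}(t)-\bar\theta_{j_t}$ be the error written by update $t$.

**Lemma 6.1.** Consider a coherent schedule and times $a_-\le a_0\le b$. Let $U_a$ be the set of updates in $(a_0,b]$ whose read times are all at least $a$. Suppose that $U_{a_-}$ contains every update in $(a_0,b]$, and that for some $q<1$,

$$[e]_{U_a}\le q\,\mathcal N(a,b)+\beta\qquad\text{for all }a\in[a_-,b].$$

Then

$$\mathcal N(a_-,b)\le R:=\frac{\sqrt2\,\mathcal N(a_-,a_0)+\beta}{1-q}.$$

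Moreover, if $a_0\le a\le b$ and $(a_0,a]$ contains $m$ epochs, then $\mathcal N(a,b)\le q^mR+\beta/(1-q)$.

To verify the hypothesis, we encode the schedule as a linear operator. Let $\bar T<2T$ be the least power of two that is at least $T$. Number the successive versions of each coordinate from 1, starting with its initial value.

Let $\nu_{ijk}(l)$ be the version of coordinate $k$ seen in row $i$ by the $l$-th update of coordinate $j$. Coherence makes $\nu_{ijk}$ nondecreasing. Extend it to $\{1,\dots,\bar T\}$ by repeating its last value, or by the value 1 if $j$ is never updated. Put $P_{ijk}v=v\circ\nu_{ijk}$. For a set $B$ and sequences $v_k\in\mathbb R^{\bar T}$, define

$$(\mathcal D_Bv)_j=-\frac1n\sum_{k\in B\setminus\{j\}}\sum_{i=1}^nX_{ij}X_{ik}P_{ijk}v_k,\qquad j\in B.$$

Let $\|\mathcal D_B\|$ be its operator norm with respect to $(\sum_k\|v_k\|_V^2)^{1/2}$.

Put $\bar z_j=\bar\theta_j+X_{*j}^\top(y-X\bar\theta)/n$ and $h_t=z_t-\bar z_{j_t}$. Suppose $\theta(t)-\bar\theta$ is supported on $B$ for $a\le t\le b$. Let $U$ consist of updates $t\le b$ of coordinates in $B$ whose read times on $B$ are at least $a$. Then

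$$[h]_U\le\|\mathcal D_B\|\,\mathcal N(a,b). \tag{6.1}$$

Indeed, let $v_k$ list the errors of the versions of $k$, held constant before the version current at $a$ and after the version current at $b$. Then $v$ has norm $\mathcal N(a,b)$. By (2.1), the sequence $(h_t)_{t\in U,\,j_t=j}$ is a subsequence of $(\mathcal D_Bv)_j$.

The next lemma is the central estimate. It is uniform over histories, so it applies to the actual history even though that history depends on $X$.

**Lemma 6.2.** Suppose Assumptions 3.1 and 3.2 hold. Fix a nonempty set $B$ and $x\ge0$ such that

$$\omega:=C_0\log^2T\sqrt{(|B|+\log T+x)/n}\le1/2 .$$

With probability at least $1-e^{-x}$, both $\|\mathcal D_B\|$ and $\|G_{BB}-I\|_2$ are at most $\alpha+\omega$.

We also use a standard fact. If $\xi$ is uniform on the sphere of radius $\sqrt n$ and $u$ is a unit vector, then $\xi^\top u$ is sub-Gaussian with variance proxy 1. In particular,

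$$\mathbb P(|\xi^\top u|>x)\le2e^{-x^2/2}. \tag{6.2}$$

### 6.1. Proof of Theorem 3.3

Take $C_1=2C_0$. Apply Lemma 6.2 with $B=\mathcal S$, $\alpha=0$ and $x=\log(1/\delta)$, and work on the resulting event, which depends only on $X_{*\mathcal S}$. Here $q=L(\zeta\sqrt{s/n}+2\omega)<1$, so $\omega<1/2$. Put

$$\kappa=\sqrt s\,\zeta\|X_{*\mathcal S}\|_2/n\le\zeta\sqrt{s/n}+\omega.$$

Then $L(\omega+\kappa)\le q$.

**[Fixed point]** For $\theta$ supported on $\mathcal S$ and $j\in\mathcal S$, define

$$\Phi_j(\theta)=\mathcal T_{\zeta\|y-X\theta\|_2/n}\big(\theta_j+X_{*j}^\top(y-X\theta)/n\big).$$

The map $\Phi$ is $L(\omega+\kappa)$-Lipschitz in $\ell_2$, so it has a unique fixed point $\bar\theta$. The normal equations give $\Phi_j(\widehat\theta^{\rm o})=\mathcal T_{\lambda^{\rm o}}(\widehat\theta^{\rm o}_j)$. Therefore

$$(1-q)\|\bar\theta-\widehat\theta^{\rm o}\|_2\le\|\Phi(\widehat\theta^{\rm o})-\widehat\theta^{\rm o}\|_2\le\lambda^{\rm o}\sqrt{s_{\rm w}(\lambda^{\rm o})},$$

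which is (III).

**[Solution sparsity]** Consider the restricted process, in which updates of irrelevant coordinates write zero. Its residuals, and also $\bar r=y-X\bar\theta$, depend only on $(X_{*\mathcal S},\varepsilon)$. They are thus independent of $X_{*j}$ for $j\notin\mathcal S$.

Apply (6.2) and a union bound over at most $dT$ events. Outside an event of probability $\delta$, we have $|X_{*j}^\top r|\le\zeta\|r\|_2$ for every $j\notin\mathcal S$, both for $r=\bar r$ and for each residual seen by $j$. By induction on $t$, the actual process equals the restricted one. This proves (I), and it shows that $\bar\theta$ is a coordinatewise minimizer of $\mathcal F_{\bar\lambda}$.

**[Linear convergence]** Discard the irrelevant coordinates, and put $\mu_t=\lambda_t-\bar\lambda$. By row-uniformity, $\mu_t$ is a function of the vector $(\theta_k(\tau_t(k))-\bar\theta_k)_{k\in\mathcal S}$. This function vanishes at zero and is $\kappa/\sqrt s$-Lipschitz in $\ell_2$.

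Sum its squared increments along any increasing selection of updates in $U_a$ of one coordinate. By coherence, the sum is at most $\kappa^2\mathcal N(a,b)^2/s$. Hence $[\mu]_{U_a}\le\kappa\,\mathcal N(a,b)$. Since

$$e_t=\mathcal T_{\bar\lambda+\mu_t}(\bar z_{j_t}+h_t)-\mathcal T_{\bar\lambda}(\bar z_{j_t}),$$

property (V3) and (6.1) give $[e]_{U_a}\le q\,\mathcal N(a,b)$. Apply Lemma 6.1 with $a_-=a_0=0$, $\beta=0$ and $a=b=t$ to obtain (II). □

### 6.2. Proof of Corollary 3.4

We have $\zeta^2=(2+o(1))\log d$. In case (I), the second term of $q$ tends to zero, and $\lambda^{\rm o}=0$ because $\widehat\theta^{\rm o}=\theta^*$. The claim follows from Theorem 3.3.

In case (II), $\|y\|_2^2/(ns)$ has mean 1 and variance at most $2/n$. For $j\in\mathcal S$, the vector $y-X_{*j}$ is independent of $X_{*j}$. With probability tending to one, these vectors all have norm at most $3\|y\|_2$, and (6.2) gives

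$$\max_{j\in\mathcal S}\frac{|X_{*j}^\top y|}{\|y\|_2}\le(1+o(1))\sqrt{n/s}+3\sqrt{2\log(2s/\delta)}<\zeta .$$

For $j\notin\mathcal S$, the bound $\zeta$ follows directly from (6.2). Every update therefore writes zero. □

### 6.3. Proof of Theorem 3.5

Put

$$A=\frac4{1-q},\qquad A'=\frac{\sqrt2A+1}{1-q},\qquad \widetilde s=\lceil4A'^2s\rceil,$$

and choose $m_0\ge2$ with $q^{m_0-1}A'\le1$.

Apply Lemma 6.2 with a union bound over $\mathfrak S$ and over sets of size $\min(d,s+2\widetilde s+1)$. By (3.1), with probability at least $1-\delta$,

$$\|\mathcal D_B\|\le q/L\quad\text{and}\quad\|G_{BB}-I\|_2\le q\qquad\text{whenever }|B|\le s+2\widetilde s+1. \tag{6.3}$$

Take $\bar\theta=\widehat\theta^{\rm o}$. For $j\in\mathcal S$ we have $\bar z_j=\bar\theta_j$. For $j\notin\mathcal S$, given $X$, the variable $\bar z_j$ is centered Gaussian with variance at most $\sigma^2/n$. Outside a further event of probability $\delta$, we thus have $|\bar z_j|\le\lambda^{(N)}/2$ for all $j\notin\mathcal S$.

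Let stage $K$ begin after time $a_0$, and write $\lambda=\lambda^{(K)}$. We prove by induction that some $a_-\le a_0$ has three properties:

(a) All updates after $a_0$ have read times at least $a_-$.

(b) $\mathcal N(a_-,a_0)\le A\lambda\sqrt s$.

(c) At most $\widetilde s$ irrelevant coordinates are nonzero at some time in $[a_-,a_0]$.

For $K=0$, take $a_-=a_0=0$. Property (b) holds because $\|\widehat\theta^{\rm o}\|_2\le\|X_{*\mathcal S}^\top y/n\|_2/(1-q)$.

**[Solution sparsity]** For a time $b$ in stage $K$, let $F_b$ be the set of irrelevant coordinates that receive a nonzero value in $(a_0,b]$. Suppose $|F_b|\le\widetilde s+1$. Let $B$ be the union of $\mathcal S$, $F_b$ and the set in (c).

Updates outside $B$ write zero error. By (V3), (6.1) and (6.3), the hypothesis of Lemma 6.1 holds with $\beta=\lambda\sqrt{s_{\rm w}(\lambda)}$. Hence

$$\mathcal N(a_-,b)\le R\le A'\lambda\sqrt s .$$

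Each $j\in F_b$ has an update with $|h_t|>\lambda/2$. By (V1) and (6.1), $|F_b|\lambda^2/4\le A'^2\lambda^2s$, so $|F_b|\le\widetilde s$. Since $|F_b|$ grows by at most one per update, this bound holds throughout the stage.

**[Linear convergence]** After $m$ epochs of the stage, Lemma 6.1 gives

$$\mathcal N(a,b)\le q^mA'\lambda\sqrt s+\frac{\lambda\sqrt{s_{\rm w}(\lambda)}}{1-q}. \tag{6.4}$$

This proves both assertions for stage $K$.

**[Next stage]** Take the new $a_-$ to be the start of the $m_0$-th epoch of stage $K$. Coherence gives (a). At the end $b$ of the stage, (6.4) gives

$$\mathcal N(a_-,b)\le\frac{2\lambda\sqrt s}{1-q}\le A\lambda^{(K+1)}\sqrt s,$$

which is (b). Every value current in $[a_-,b]$ was written in stage $K$, because $m_0\ge2$. This gives (c). □

### 6.4. Proof of Theorem 3.18

Let $E=I-G_{JJ}$. Given $X_{*j}$, the variables $\sqrt n\,G_{jk}$, $k\ne j$, are independent, symmetric and sub-Gaussian. Their absolute mean is at least $\sqrt{2/\pi}$, and it tends to this value as $n\to\infty$. By concentration and a union bound over $j\in J$, all row sums of $|E|$ are within a factor $1+o(1)$ of their mean. The same holds for the negative part of $E$, whose mean is half as large.

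Round 1 is the same for all schedules in $\mathfrak S_J$. Let $\varsigma_j=\operatorname{sign}(\Delta_j^1)$, with $\operatorname{sign}(0)=1$. Choose $d_{jk}=1$ if $\varsigma_j\varsigma_kE_{jk}<0$, and $d_{jk}=2$ otherwise. Split $|E|=A_1+A_2$ according to the value of $d_{jk}$. Put

$$f^u_j=(-1)^{u-1}\varsigma_j\Delta^u_j,\qquad f^0=0 .$$

Then $f^1\ge0$. If $z_j^u$ is the argument of $\mathcal T$ in round $u$, then for $u\ge2$,

$$(-1)^{u-1}\varsigma_j(z_j^u-z_j^{u-1})=(A_1f^{u-1}+A_2f^{u-2})_j. \tag{6.5}$$

**[Result (I)]** While $\mathcal T$ acts as the identity, (6.5) gives $f^u=A_1f^{u-1}+A_2f^{u-2}\ge0$. The column sums of $|E|$ are at least $c=1+\epsilon/4$. Define

$$\Psi_u=\mathbf 1^\top f^u+\mathbf 1^\top A_2f^{u-1}.$$

The recursion gives

$$\Psi_{u+1}\ge\Psi_u+(c-1)\|f^u\|_1,\qquad \Psi_u\le\|f^u\|_1+\|f^{u+1}\|_1 .$$

Thus $\Psi_{u+2}\ge c\,\Psi_u$. Since $\Psi_1=\|\Delta^1\|_1$, the first claim follows. The second claim is the upper bound on the row sums.

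**[Result (II)]** Given $X_{*j}$, the sum $\sum_{k\in\mathcal S\setminus\{j\}}G_{jk}$ is sub-Gaussian with variance proxy $s/n$. Hence $\|X^\top y/n-\theta^*\|_\infty\le0.1$ with probability tending to one.

Stage 0 then leaves the iterate at zero, and the first round of stage 1 gives $\Delta_j^1\ge0.3$ on $J$. So all $\varsigma_j$ equal 1, and $A_1$ is the negative part of $E$. Its row sums are at least 6 when $C$ is large. Since $\mathcal T$ moves its argument by at most $0.6$, induction with (6.5) yields

$$\min_jf_j^u\ge6\min_jf_j^{u-1}-1.2\ge2\min_jf_j^{u-1}. \qquad\square$$

### 6.5. Proof of Theorem 4.1

Let $P_{uv}$ be the operators of the schedule before relabeling, and set $P_{uu}=0$. For the random permutation $\pi$, define

$$(\mathcal Dv)_j=\sum_kE_{jk}P_{\pi(j)\pi(k)}v_k .$$

**Lemma 6.3.** With probability at least $1-\delta$,

$$\|\mathcal D\|\le C_3\log^2T\sqrt{\log(dT/\delta)}\,\|E\|_2 .$$

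For large $C_3$, the hypothesis $q<1$ implies $\|E\|_2<1$, so a unique fixed point exists. The argument for (6.1) applies to $\mathcal D$. Together with (V3), it gives $[e]_{U_a}\le q\,\mathcal N(a,b)$ for all $\phi_j$ and all starting points. Lemma 6.1 with $a_-=a_0=0$ and $\beta=0$ completes the proof. □

## APPENDIX A: PROOFS OF THE LEMMAS

### A.1. Proof of Lemma 6.1

Write the error history of each coordinate on $[a_-,b]$ as the sum of two sequences. The first lists the errors of the versions present by time $a_0$, followed by zeros. The second lists zeros, followed by the errors written after $a_0$. By (V2), (V4) and the hypothesis,

$$\mathcal N(a_-,b)\le\sqrt2\,\mathcal N(a_-,a_0)+q\,\mathcal N(a_-,b)+\beta .$$

All terms are finite, so the first claim follows.

Now let $(a,a']\subseteq(a_0,b]$ be an epoch. By coherence, every value current in $[a',b]$ was written by an update in $U_a$. Hence

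$$\mathcal N(a',b)\le[e]_{U_a}\le q\,\mathcal N(a,b)+\beta .$$

Iterate this bound, using that $\mathcal N(a,b)$ is nonincreasing in $a$. □

### A.2. A Euclidean Norm for Histories

Write $\bar T=2^g$. For $v\in\mathbb R^{\bar T}$, set $v_0=0$ and define the Hilbert norm

$$\|v\|_H^2=\sum_{l=0}^g\ \sum_{m=1}^{2^{g-l}}\big(v_{m2^l}-v_{(m-1)2^l}\big)^2 .$$

Each inner sum is at most $\|v\|_V^2$, so $\|v\|_H^2\le(g+1)\|v\|_V^2$.

Conversely, every integer interval is a disjoint union of dyadic intervals, with at most two of each length. Disjoint intervals use distinct dyadic intervals. The Cauchy–Schwarz inequality therefore gives $\|v\|_V^2\le2(g+1)\|v\|_H^2$.

Put $\ell=\sqrt2(g+1)\le C\log T$. These two bounds and (V2) have the following consequences.

- **(H1)** Every $P_{ijk}$ has operator norm at most $\ell$ on $H$.
- **(H2)** The norm of a block operator on $\ell_2(V)$ is at most $\ell$ times its norm on $\ell_2(H)$.

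### A.3. Proof of Lemma 6.2

Let $p=\lceil|B|+\log T+x\rceil$. For large $C_0$, the condition $\omega\le1/2$ makes $p/n$ as small as needed below.

The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie in $\sqrt n\pm(\sqrt m+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Integrating this bound gives the following. If $\Lambda$ is a covariance matrix of order $|B|$ with $\|\Lambda\|_2\le2$, and $\widehat\Lambda$ is its Gaussian sample covariance, then

$$\big(\mathbb E\|\widehat\Lambda-\Lambda\|_2^{2p}\big)^{1/2p}\le C\sqrt{p/n}. \tag{A.1}$$

Put $W_{ijk}=Z_{ij}Z_{ik}-\Sigma_{jk}$. Let $M$ be the operator on $\ell_2(H)$ with zero diagonal blocks and

$$M_{jk}=\frac1n\sum_iW_{ijk}P_{ijk},\qquad j,k\in B,\ j\ne k .$$

Since $\alpha<1$, the matrix $|\Sigma|=I+|\Sigma-I|$ is a covariance matrix of norm at most 2. Define $\overline W$ in the same way as $W$, with $|\Sigma|$ in place of $\Sigma$. Let $\overline M$ be the scalar matrix with zero diagonal and entries $n^{-1}\sum_i\overline W_{ijk}$.

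By Wick's formula, the expectation of a product of $W$'s is a sum of products of covariances. The sum runs over pairings of the Gaussian factors that never pair the two factors of the same $W$ (Janson, 1997, Theorem 3.12). Consequently,

$$\Big|\mathbb E\prod W\Big|\le\mathbb E\prod\overline W$$

for every list of indices.

Expand $\operatorname{tr}(MM^*)^p$. Each product of $W$'s is multiplied by the trace of a product of $2p$ operators $P_{ijk}$ and their adjoints. This trace is deterministic by Assumption 3.2, and its absolute value is at most $\bar T\ell^{2p}$ by (H1). Comparing term by term,

$$\mathbb E\operatorname{tr}(MM^*)^p\le\bar T\ell^{2p}\,\mathbb E\operatorname{tr}(\overline M\,\overline M^\top)^p\le|B|\,\bar T\big(2C\ell\sqrt{p/n}\big)^{2p}.$$

The last step uses (A.1) and the fact that deleting the diagonal at most doubles the spectral norm.

Apply Markov's inequality here and in (A.1). Outside an event of probability $(2|B|T+1)e^{-2p}\le e^{-x}$,

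$$\|M\|_{\ell_2(H)}\le C\ell\sqrt{p/n},\qquad \|Z_{*B}^\top Z_{*B}/n-\Sigma_{BB}\|_2\le C\sqrt{p/n}.$$

The population operator, with off-diagonal blocks $n^{-1}\sum_i\Sigma_{jk}P_{ijk}$, has norm at most $\alpha$ on $\ell_2(V)$ by (V2). Normalizing the columns multiplies on both sides by a diagonal matrix whose squared entries are at most $1+C\sqrt{p/n}$. By (H2),

$$\|\mathcal D_B\|\le\big(1+C\sqrt{p/n}\big)\big(\alpha+C\ell^2\sqrt{p/n}\big)\le\alpha+\omega .$$

The same diagonal scaling, applied to the off-diagonal part of the sample covariance, bounds $\|G_{BB}-I\|_2$. □

### A.4. Proof of Lemma 6.3

By homogeneity, assume $\|E\|_2=1$. Work on $\ell_2(H)$ with $M=\mathcal D/\ell$ and $Q_{uv}=P_{uv}/\ell$, so that $\|Q_{uv}\|\le1$. If $d\le3$, then $\|M\|\le\||E|\|_2\le\sqrt3$, and (H2) finishes the proof.

For $d\ge4$, let $I,J$ be uniformly random disjoint sets of size $\lfloor d/4\rfloor\ge d/7$. Let $M_{IJ}$ keep only the blocks in $I\times J$. Since the diagonal blocks vanish, $M=c\,\mathbb E_{I,J}M_{IJ}$ for some $c\le49$. Jensen's inequality gives

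$$\exp(\|M\|^2/49^2)\le\mathbb E_{I,J}\exp(\|M_{IJ}\|^2). \tag{A.2}$$

Fix $I$, $J$ and the values of $\pi$ on $J$. For $j\in I$ and a label $u$, define the block row $R_j(u)=[E_{jk}Q_{u\pi(k)}]_{k\in J}$ and put $Y_j(u)=R_j(u)^*R_j(u)$.

For fixed $u$, stacking these rows gives $(E_{IJ}\otimes\mathrm{Id})\operatorname{diag}(Q_{u\pi(k)})$, which has norm at most 1. Hence $\sum_{j\in I}Y_j(u)\preceq\mathrm{Id}$. The averages $\overline Y_j=d^{-1}\sum_uY_j(u)$ satisfy the same bound. Also,

$$M_{IJ}^*M_{IJ}=\sum_{j\in I}Y_j(\pi(j)).$$

Reveal the labels $\pi(j)$, $j\in I$, one at a time. At least $d/2$ labels remain at each step, so each has conditional probability at most $2/d$. Since $e^Y\preceq\mathrm{Id}+2Y$ for $0\preceq Y\preceq\mathrm{Id}$,

$$\log\mathbb E\big[e^{Y_j(\pi(j))}\mid\text{past}\big]\preceq4\overline Y_j .$$

For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$, Lieb's concavity theorem gives

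$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$$

(Tropp, 2012, Corollary 3.3). Apply this conditionally, starting from the last label, and use monotonicity of the trace exponential:

$$\mathbb E\exp(\|M_{IJ}\|^2)\le\operatorname{tr}\exp\Big(4\sum_{j\in I}\overline Y_j\Big)\le e^4d\,\bar T .$$

By (A.2) and Markov's inequality, $\|M\|\le C\sqrt{\log(dT/\delta)}$ with probability at least $1-\delta$. Finally, (H2) gives $\|\mathcal D\|\le\ell^2\|M\|$. □

## REFERENCES

Avron, H., Druinsky, A. and Gupta, A. (2015). Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *J. ACM* **62**.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**.

Baudet, G. M. (1978). Asynchronous iterative methods for multiprocessors. *J. ACM* **25**.

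Bertsekas, D. P. and Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**.

Bradley, J. K., Kyrola, A., Bickson, D. and Guestrin, C. (2011). Parallel coordinate descent for $L_1$-regularized loss minimization. *ICML*.

Chazan, D. and Miranker, W. (1969). Chaotic relaxation. *Linear Algebra Appl.* **2**.

Cheung, Y. K., Cole, R. and Tao, Y. (2021). Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. *Math. Program.* **190**.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Donoho, D. L., Tsaig, Y., Drori, I. and Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory* **58**.

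Hsieh, C.-J., Yu, H.-F. and Dhillon, I. S. (2015). PASSCoDe: Parallel asynchronous stochastic dual co-ordinate descent. *ICML*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lewko, A. and Lewko, M. (2012). Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* **262**.

Liu, J. and Wright, S. J. (2015). Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM J. Optim.* **25**.

Peng, Z., Xu, Y., Yan, M. and Yin, W. (2016). On the convergence of asynchronous parallel iteration with unbounded delays. arXiv:1612.04425.

Strikwerda, J. C. (2002). A probabilistic analysis of asynchronous iteration. *Linear Algebra Appl.* **349**.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

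Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* **53**.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: Algorithm and theory. *Ann. Statist.* **46**. arXiv:1412.7477.
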